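# How much does the source code help in computing a neural network? – Generalised hardness of approximation meets the recursion theorem

Claude

*Autonomous unpublished manuscript*

Generalised hardness of approximation (GHA) attaches a threshold to a family of functions: neural network (NN) approximations can be computed from point samples for every error tolerance above it, and for none below it. In the model of Thesing and Hansen the samples come from a recursive oracle, so some program produces them. We determine how far the threshold can drop if the algorithm may read that program.

For effectively separable families, which contain a computable sequence that is dense for convergence of the samples, the threshold drops by at most a factor of 3. In $L^p$, for computable $1\le p<\infty$, this factor is attained by a family of ReLU networks. In the uniform norm it is attained by discontinuous functions, while effectively separable families of continuous functions gain nothing. Even without separability, samples together with a bound on the length of a program are as good as the program itself in these $L^p$ norms. In the uniform norm they lose at most a factor of 2, which is again sharp.

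The bounds 3 and 2 extend, under the same respective hypotheses, to single-valued problems in computable metric spaces. They are sharp fixed-accuracy versions of the theorems of Kreisel–Lacombe–Shoenfield–Tseitin and Hoyrup–Rojas. The factor 2 disappears in computable Banach spaces that do not contain $\ell^1$.

## 1 Introduction

Every continuous function on a cube is a uniform limit of NNs [1], but this does not mean that an algorithm can find them. There are problems for which accurate networks exist and can be computed only down to a positive error. This is an instance of GHA, which was discovered in optimisation [2] and then in deep learning [3].

Thesing and Hansen [4] began a classification of such thresholds for families of functions given by point samples. Their main theorem states that a family which can be evaluated to accuracy $\epsilon$ from samples also admits computable NN approximations of accuracy $12\epsilon$. Both algorithms in this comparison use the sampling oracle as a black box. However, the oracle is by definition a recursive mapping, and so it has a source code. When training data come from a simulation, this code is often available. We therefore ask:

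*If the training algorithm may read the program that generates the samples, can it get below the approximation threshold, and by how much?*

Classical results suggest that it cannot. By the theorem of Kreisel, Lacombe and Shoenfield [5] and Tseitin [6], a function on an effectively separable space that is computable from programs is also computable from oracles. Hoyrup and Rojas [7] showed more generally that a program can be replaced by an oracle and an upper bound on the length of a program. These theorems concern answers that are exact or arbitrarily accurate. At a fixed error tolerance, an algorithm may return different networks for two programs describing the same function, and the theorems do not apply. In fact both fail, by constants that we determine.

**Theorem 1.1 (Informal version of Theorem 4.1)** *Consider a family of bounded functions with computable samples. Let $\epsilon_{\rm prog}$, $\epsilon_{\rm size}$ and $\epsilon_{\rm samp}$ be the thresholds for computing NN approximations from a program for the samples, from the samples and a bound on the length of a program, and from the samples alone. The optimal constants in $\epsilon_{\rm size}\le C_1\epsilon_{\rm prog}$ and $\epsilon_{\rm samp}\le C_2\epsilon_{\rm prog}$ are as follows.*

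| Error measured in | $C_1$, all families | $C_2$, effectively separable families |
|---|---|---|
| $L^p$, computable $1\le p<\infty$ | 1 | 3 |
| uniform norm | 2 | 3 |
| uniform norm, continuous functions only | 1 | 1 |

*Without effective separability there is no finite $C_2$.*

Thus GHA can have an intermediate phase $\epsilon_{\rm prog}<\epsilon<\epsilon_{\rm samp}$, in which a network can be computed by reading the code but not by running it. This phase occurs already for ReLU networks on $[0,1]$ with the $L^2$ error.

## 2 Preliminaries on oracles, programs and thresholds

Most of our arguments do not depend on the form of the output, so we begin with general problems. We write $\mathbb N=\{0,1,\dots\}$ and fix a standard enumeration $(\varphi_e)$ of the partial recursive functions. All algorithms are deterministic Turing machines, and all Banach spaces are real.

**Definition 2.1 (Computational problem)** A *problem* consists of a set $\Omega$ of inputs, evaluations $\lambda_j:\Omega\to\mathbb R$ for $j\in\mathbb N$, a metric space $(Y,d)$, a single-valued map $\Xi:\Omega\to Y$, and a set of *outputs* in $Y$, named by a decidable set of finite strings. We assume:

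- **(A1)** The distance between two outputs can be computed to any precision.
- **(A2)** If finitely many outputs lie in a closed ball of radius $\epsilon$ in $Y$, then for every $\delta>0$ they lie in a ball of radius $\epsilon+\delta$ centred at an output.

Both assumptions hold in a computable metric space, where the outputs are dense.

**Definition 2.2 (Oracles and programs)** An *oracle* for $f\in\Omega$ is a recursive map $\psi:\mathbb N^2\to\mathbb Q$ with $|\psi(j,k)-\lambda_j(f)|\le2^{-k}$ for all $j,k$. A *program* for $f$ is an index $e$ such that $\varphi_e$ is an oracle for $f$. Throughout, every input is assumed to have a program.

A program describes only the evaluations. If $f$ is itself a network, a program for its samples need not disclose its weights.

**Definition 2.3 (Three thresholds)** An algorithm has *error at most $\epsilon$* if, for every $f\in\Omega$ and all admissible data for $f$, it halts with an output $y$ satisfying $d(y,\Xi(f))\le\epsilon$. The infimum of the achievable errors, with $\inf\emptyset=\infty$, is denoted by

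1. $\epsilon_{\rm prog}$ if the data are a program for $f$;
2. $\epsilon_{\rm size}$ if the data are query access to an oracle for $f$ and an integer $N$ such that $f$ has a program $e\le N$;
3. $\epsilon_{\rm samp}$ if the data are query access to an oracle for $f$.

Bounding the index of a program is equivalent to bounding its length. A program provides both an oracle and a bound, so
$$\epsilon_{\rm prog}\le\epsilon_{\rm size}\le\epsilon_{\rm samp}.$$

**Definition 2.4 (Effective separability)** A problem is *effectively separable* if there is a computable sequence $(\pi_n)$ of programs for inputs $g_n\in\Omega$ with the following property. For all $f\in\Omega$, $J\in\mathbb N$ and $\delta>0$, some $n$ satisfies $|\lambda_j(f)-\lambda_j(g_n)|<\delta$ for all $j\le J$.

This is the usual density hypothesis of the classical theorem. It involves only the evaluations, and assumes neither continuity of $\Xi$ nor computability of the points $\Xi(g_n)$.

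## 3 Neural networks as outputs

By a *network* we mean a feedforward ReLU network with rational weights and biases, of any depth and width, regarded as a map $[0,1]^{d_1}\to\mathbb R^{d_2}$.

**Definition 3.1** Let $\mathcal F$ be a family of bounded Borel functions $f:[0,1]^{d_1}\to\mathbb R^{d_2}$. Let $p=\infty$, or let $p\in[1,\infty)$ be computable. The *NN problem* for $\mathcal F$ has $\Omega=\mathcal F$ and $\Xi(f)=f$. Its evaluations list the components of $f(x)$ at the dyadic points $x$, and its outputs are the networks. The error is measured in
$$\|f\|_\infty=\sup_x\max_r|f_r(x)|\qquad\text{or}\qquad\|f\|_p=\Big(\sum_r\int|f_r|^p\Big)^{1/p}.$$

For $p=\infty$, the number $\epsilon_{\rm samp}$ is the threshold for neural network-computability in [4, Definition 3.3]. As in that paper, the functions need not be continuous.

**Lemma 3.2** *Rational linear combinations and componentwise maxima, minima and medians of networks can be computed as networks. The NN problem satisfies (A1) and (A2).*

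*Proof.* The first claim follows from $\max(u,v)=u+\mathrm{ReLU}(v-u)$ and $u=\mathrm{ReLU}(u)-\mathrm{ReLU}(-u)$, since the median of $2N+1$ numbers is the largest of the minima of $N+1$ of them. The weights give a Lipschitz bound, so norms of networks can be computed on fine grids. This is (A1). For $p<\infty$, (A2) follows from density. For $p=\infty$, use the centre $\frac12(\max_iy_i+\min_iy_i)$. ∎

## 4 The main theorems – What is a program worth?

**Theorem 4.1** *Let $\mathcal F$ and $p$ be as in Definition 3.1, and suppose that every member of $\mathcal F$ has a program.*

*(i) We have $\epsilon_{\rm size}\le2\epsilon_{\rm prog}$. If $p<\infty$, or if all members of $\mathcal F$ are continuous, then $\epsilon_{\rm size}=\epsilon_{\rm prog}$.*

*(ii) If $\mathcal F$ is effectively separable, then $\epsilon_{\rm samp}\le3\epsilon_{\rm prog}$. If in addition $p=\infty$ and all members of $\mathcal F$ are continuous, then $\epsilon_{\rm samp}=\epsilon_{\rm prog}$.*

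*Moreover, the following triples $(\epsilon_{\rm prog},\epsilon_{\rm size},\epsilon_{\rm samp})$ occur in all dimensions $d_1,d_2$.*

*(iii) For $p<\infty$ and every $\gamma\in[1,3]$, an effectively separable family of networks has the triple $(1,1,\gamma)$.*

*(iv) For $p=\infty$, every $\beta\in[1,2]$ and every $\gamma\in[\beta,3]$, an effectively separable family has the triple $(1,\beta,\gamma)$.*

*(v) A family of networks that is not effectively separable has the triple $(0,0,\infty)$ for every $p$.*

Parts (i)–(iv) determine all triples of effectively separable families with $\epsilon_{\rm prog}=1$. The next theorem shows that the constants are not specific to networks, and identifies the source of the factor 2.

**Theorem 4.2** *Consider problems as in Definitions 2.1 and 2.2.*

*(i) Every problem satisfies $\epsilon_{\rm size}\le2\epsilon_{\rm prog}$.*

*(ii) Every effectively separable problem satisfies $\epsilon_{\rm samp}\le3\epsilon_{\rm prog}$.*

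*(iii) Let $Y$ be a Banach space, and suppose that rational linear combinations of outputs can be computed as outputs. If $Y$ contains no isomorphic copy of $\ell^1$, then $\epsilon_{\rm size}=\epsilon_{\rm prog}$.*

*(iv) Let $Y$ be a separable Banach space containing a copy of $\ell^1$. There are an equivalent norm on $Y$ and a set $A\subset\mathbb N$ such that, when all algorithms and programs may consult $A$, some problem in $Y$ with outputs as in (iii) has $\epsilon_{\rm prog}=1$ and $\epsilon_{\rm size}=2$.*

The set $A$ serves only to make the new norm computable. The proof of (iii) works relative to any $A$. Hence, among separable Banach spaces, the absence of $\ell^1$ is equivalent to the identity $\epsilon_{\rm size}=\epsilon_{\rm prog}$ holding under all renormings and relativisations.

### 4.1 Consequences, open problems and relation to earlier work

- *Transfer of barriers.* For an effectively separable single-valued problem with computable inputs, a barrier at $\epsilon_0$ for oracle algorithms gives a barrier at $\epsilon_0/3$ for algorithms that read programs. No larger fraction is valid in general.
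- *A limit on jumps.* The proof of Theorem 4.2(ii) bounds the oscillation of $\Xi$ at every input, with respect to convergence of the evaluations, by $6\epsilon_{\rm prog}$. This parallels the bound on the modulus of variation in [4, Theorem 2.6]. Our examples with $\gamma=3$ attain it at the zero function.
- *Open problems.* Our simulations come with no bound on running time. What are the constants under time bounds, or for randomised algorithms? Which individual norms force $\epsilon_{\rm size}=\epsilon_{\rm prog}$? The case $p=1$ shows that a space may contain $\ell^1$ and still have this property.

The closest earlier work is the following.

- *Programs versus oracles.* Our constructions are uniform in the given algorithm and its error. Letting the error tend to zero recovers the theorems of [5–7] for the problems considered here. The device of a program that imitates one input until the algorithm halts, and then switches to another, comes from the classical proofs. Switching to each of finitely many short programs comes from [7]. The cheap levels of Section 6 adapt Friedberg's counterexample [8] in the form given in [7], and Theorem 4.1(v) is a version of the known failure without separability. The new ingredients are the second layer of switching programs, the averaging and median arguments, and the families attaining the constants.
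- *GHA and computability of NNs.* Bastounis, Hansen and Vlačić [2, Remark 3.5] note that their impossibility results for optimisation also hold in the Markov model, where inputs are computable. Further impossibility results for learning appear in [3, 9]. These concern specific problems, whereas we compare the thresholds of the models in general. The constant 12 in [4] compares two forms of output, and we do not address it.
- *Sampling lower bounds.* Functions hidden between the sample points are a standard tool, used for NNs in [10, 11]. Theorem 4.1(iii) shows that a barrier obtained in this way can fail once the code is available.

## 5 Proofs of the upper bounds

Fix a rational $\epsilon>\epsilon_{\rm prog}$, an algorithm $\Gamma$ that has error at most $\epsilon$ on programs, and a rational $\delta>0$. At the end of each proof we let $\delta\downarrow0$ and $\epsilon\downarrow\epsilon_{\rm prog}$.

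### 5.1 Decoy programs

List all queries effectively as $(j_t,k_t)$, $t\in\mathbb N$. For $\sigma\in\mathbb Q^t$ put
$$[\sigma]=\{f\in\Omega:\ |\sigma_s-\lambda_{j_s}(f)|<2^{-k_s}\text{ for all }s<t\}.$$
The inequalities are strict, so membership in $[\sigma]$ is semi-decidable from any oracle for $f$.

A *run* has a finite label $w$, which specifies an index $a$ to be *followed*. It has programs $e_{w,0},e_{w,1},\dots$, called *decoys*. We write $y_i=\Gamma(e_{w,i})$, which may be undefined. Each proof below supplies two computations, uniformly in $w$:

- a *test*, which either succeeds after finitely many steps or continues forever;
- a *switching rule*, which assigns at most one index to each decoy.

At stage $t$ the run executes $t$ steps of its test. If the test succeeds, the run *stops* with $\sigma=(\sigma_0,\dots,\sigma_{t-1})$. Otherwise it computes $\sigma_t=\varphi_a(j_t,k_t+1)$ and goes to the next stage.

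To answer the query $(j_s,k_s)$, a decoy simulates its run. If $\sigma_s$ becomes defined, it returns $\sigma_s$. If the run stops first, it waits until the switching rule assigns it an index $b$, and returns $\varphi_b(j_s,k_s)$.

Tests and rules may refer to the decoys of any run. Indeed, given an index for a proposed map $(w,i)\mapsto e_{w,i}$, the description above produces the decoys effectively. Kleene's recursion theorem [12] therefore gives a total recursive map that produces its own decoys.

**Lemma 5.1** *(a) Suppose that a run follows a program for $f\in\Omega$. If it stops, then $f\in[\sigma]$. If it does not stop, then its test never succeeds, and every $y_i$ is defined and within $\epsilon$ of $\Xi(f)$.*

*(b) If a run stops and decoy $i$ is assigned a program for some $g\in[\sigma]$, then $d(y_i,\Xi(g))\le\epsilon$.*

*Proof.* (a) Each $\sigma_s$ has error at most $2^{-k_s-1}$, which gives the first claim. A run that does not stop passes through all stages, because $\varphi_a$ is total. Every decoy is then a program for $f$.

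(b) The answers in $\sigma$ and all later answers are valid for $g$, so the decoy is a program for $g$. ∎

All our algorithms have the same outer loop. Runs are labelled by $a$, or by $(a,N)$ if a bound $N$ is supplied, and a stopped run has a *candidate* output. Given an oracle for $f$, we search in parallel over all $a$ for a run that stops with $f\in[\sigma]$, and return its candidate. Two things must be checked.

- *Termination:* a run that follows a program for an input stops. By Lemma 5.1(a), it suffices that the test succeeds whenever all $y_i$ are defined and lie in a closed ball of radius $\epsilon$.
- *Accuracy:* the candidate of any stopped run is accurate for every $f\in[\sigma]$. If $N$ is supplied, we may assume that $f$ has a program $b\le N$.

### 5.2 The factors 2 and 3

*Proof of Theorem 4.2(i).* The test computes $y_0,\dots,y_N$ and searches for an output $c$ with $d(c,y_i)<\epsilon+\delta$ for all $i\le N$. The candidate is $c$, and the rule assigns the index $i$ to decoy $i$.

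Termination follows from (A1) and (A2). If $f\in[\sigma]$ has a program $b\le N$, then $d(y_b,\Xi(f))\le\epsilon$ by Lemma 5.1(b). Hence $d(c,\Xi(f))<2\epsilon+\delta$. ∎

*Proof of Theorem 4.2(ii).* We use two kinds of runs, and only one decoy from each.

- The *primary* run $a$ follows $a$. Let $y^a$ be the value of $\Gamma$ on its decoy. The test succeeds once $y^a$ is defined, and $y^a$ is the candidate.
- The *secondary* run $(a,b)$ follows $b$. Let $y^{a,b}$ be the value of $\Gamma$ on its decoy. The test succeeds once $y^a$ and $y^{a,b}$ are defined and $d(y^a,y^{a,b})>2\epsilon$ has been verified.

Only primary runs enter the outer loop, and termination is clear. Write $\sigma^a$ and $\sigma^{a,b}$ for the strings with which the runs stop.

A *conflict* for $a$ is a pair $(b,n)$ such that the runs $a$ and $(a,b)$ both stop and $g_n\in[\sigma^a]\cap[\sigma^{a,b}]$. The conflicts can be enumerated uniformly in $a$. The run $a$ and all runs $(a,b)$ use the same switching rule: wait for the first conflict $(b^*,n^*)$ in this enumeration, and assign $\pi_{n^*}$.

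No conflict exists. Otherwise Lemma 5.1(b) would place both $y^a$ and $y^{a,b^*}$ within $\epsilon$ of $\Xi(g_{n^*})$, although they are more than $2\epsilon$ apart.

Now suppose that the run $a$ stops, that $f\in[\sigma^a]$, and that $d(y^a,\Xi(f))>3\epsilon$. Let $b$ be a program for $f$. If the run $(a,b)$ did not stop, Lemma 5.1(a) would give $d(y^{a,b},\Xi(f))\le\epsilon$. Then $d(y^a,y^{a,b})>2\epsilon$ and its test would succeed, a contradiction.

So this run stops, and $f\in[\sigma^a]\cap[\sigma^{a,b}]$. The intersection is defined by finitely many strict inequalities on the evaluations, so it contains some $g_n$. This is a conflict, which is impossible. Thus $d(y^a,\Xi(f))\le3\epsilon$ for every $f\in[\sigma^a]$. ∎

By Lemma 3.2, this also proves the two inequalities in Theorem 4.1.

### 5.3 Averaging the decoys

*Proof of Theorem 4.2(iii).* The test searches for pairwise disjoint finite sets $S_0,\dots,S_N\subset\mathbb N$ and rational convex combinations $c_b$ of $\{y_i:i\in S_b\}$ such that $\|c_b-c_0\|<\delta$ for all $b\le N$. The candidate is $c_0$. The rule assigns $b$ to every decoy in $S_b$.

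If $f\in[\sigma]$ has a program $b\le N$, then Lemma 5.1(b) and convexity give $\|c_b-\Xi(f)\|\le\epsilon$. The candidate therefore has error less than $\epsilon+\delta$.

For termination we use Rosenthal's theorem [13]: in a Banach space without a copy of $\ell^1$, every bounded sequence has a weakly Cauchy subsequence. Let $(z_n)$ be such a subsequence of $(y_i)$. The vectors
$$\big(z_{(N+1)n+b}-z_{(N+1)n}\big)_{b=0}^N\in Y^{N+1}$$
tend weakly to zero. By Mazur's theorem, some finite convex combination of them has all components of norm less than $\delta$. Its weights $\alpha_n$ can be taken rational. Then $c_b=\sum_n\alpha_nz_{(N+1)n+b}$ passes the test. ∎

This proves $\epsilon_{\rm size}=\epsilon_{\rm prog}$ for $1<p<\infty$, since $L^p$ is then reflexive.

*Proof of Theorem 4.1(i) for $p=1$.* We regard vector-valued functions as scalar functions on $d_2$ copies of the cube. For a set $S$ of $n\ge3$ decoys, consider the network
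$$T_S=\frac1{n-2}\Big(\sum_{i\in S}y_i-\max_{i\in S}y_i-\min_{i\in S}y_i\Big).$$
At each point it is the mean of $n-2$ of the values. Hence, for every $f$,
$$|T_S-f|\le\frac1{n-2}\sum_{i\in S}|y_i-f|.\tag{1}$$

The test searches for disjoint sets $S_0,\dots,S_N$ of a common size $n\ge3$ with $2\epsilon/(n-2)<\delta$ and $\|T_{S_b}-T_{S_0}\|_1<\delta$ for all $b$. The rule assigns $b$ to the decoys in $S_b$. By Lemma 5.1(b) and (1), the candidate $T_{S_0}$ has error less than $\epsilon+2\delta$.

For termination we use three facts about $L^1$.

- Every bounded sequence has a subsequence of the form $u_i+v_i$, where $(u_i)$ is uniformly integrable and the $v_i$ have disjoint supports [14, Section 5.2].
- Every uniformly integrable sequence has a weakly convergent subsequence [14, Section 5.2].
- Every weakly convergent sequence has a subsequence whose arithmetic means converge in norm to its weak limit [15].

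Pass to a subsequence $y_i=u_i+v_i$ as in the first fact, with $u_i\to u$ weakly. Divide its indices into $N+1$ infinite sets, thin each by the third fact, and let $S_b$ consist of the first $n$ remaining indices of set $b$.

Fix $S=S_b$ and put $M=\max_{i\in S}|u_i|$. At any point, the lists $(y_i)_{i\in S}$ and $(u_i)_{i\in S}$ differ in at most one entry. Clipping this entry of the first list to $[-M,M]$ does not change $T_S$. Consequently
$$\Big|(n-2)T_S-\sum_{i\in S}u_i\Big|\le4M.$$
For every $R>0$ we have $\|M\|_1\le d_2R+n\sup_i\int_{|u_i|>R}|u_i|$. Uniform integrability thus gives $\|M\|_1=o(n)$. So each $T_{S_b}$ tends to $u$ in norm as $n\to\infty$, and the test succeeds. ∎

### 5.4 Continuous functions in the uniform norm

If $f$ is continuous and $y$ is a network, then
$$\|f-y\|_\infty=\sup_j|\lambda_j(f)-\lambda_j(y)|,\tag{2}$$
and the rational numbers $\lambda_j(y)$ can be computed exactly.

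*End of the proof of Theorem 4.1(i).* The test computes $y_0,\dots,y_{2N}$, and the candidate $c$ is their componentwise median. Termination is clear.

The rule searches in parallel, for each $b\le N$, for a query $(j,k)$ with
$$|\varphi_b(j,k)-\lambda_j(c)|>\epsilon+2^{-k}.\tag{3}$$
Consider the first such query found for a given $b$. As $c$ is the median, (3) also holds with $y_i$ in place of $c$ for at least $N+1$ indices $i\le2N$. At most $N$ decoys have been used for the other values of $b$. The rule assigns $b$ to one unused decoy among these, and ends the search for this $b$.

Let $b\le N$ be a program for $f\in[\sigma]$. If $b$ were assigned to decoy $i$, then $|\lambda_j(f)-\lambda_j(y_i)|>\epsilon$, contrary to Lemma 5.1(b). So (3) fails for all $j,k$. Letting $k\to\infty$ and using (2) gives $\|f-c\|_\infty\le\epsilon$. ∎

*End of the proof of Theorem 4.1(ii).* Here the classical argument suffices. The test computes $y_0$, which is the candidate. The rule searches for $n,j$ with $g_n\in[\sigma]$ and $|\lambda_j(g_n)-\lambda_j(y_0)|>\epsilon$, and assigns $\pi_n$ to decoy $0$. By Lemma 5.1(b), no such pair exists.

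If some $f\in[\sigma]$ had $\|f-y_0\|_\infty>\epsilon$, then (2) and the density of $(g_n)$ would produce such a pair. Hence the candidate has error at most $\epsilon$. ∎

## 6 Families attaining the constants

We take $d_1=d_2=1$. In other dimensions, let all functions depend on the first variable only and set the other components to zero. The arguments are unchanged.

### 6.1 Levels and two lower bounds

Let $D_l=2^{-l}\mathbb Z\cap[0,1]$. For $n\ge2$, define the network
$$w_n(x)=\min\{1,\,4^n\operatorname{dist}(x,D_n)\}.$$
It vanishes on $D_n$ and equals $1$ outside a set of measure $2^{1-n}$.

A function $f$ has *level* $n\ge2$ if it vanishes on $D_n$ and $|f(2^{-n-1})|\ge1$. Its *sign* is the sign of this value. A function has at most one level, which is determined by its samples, and $w_n$ has level $n$. Every nonzero member of the families below has a level.

A *scan up to $L$* evaluates $f(2^{-n-1})$ to accuracy $1/4$ for $n=2,\dots,L-1$ in turn, and stops at the first answer of modulus above $1/2$. For our families, it either finds the level and sign of $f$, or shows that $f$ is zero or has level at least $L$.

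Call $n$ *cheap* if some function of level $n$ has a program $e\le n/2$, and *expensive* otherwise. At most $L/2+1$ numbers $n\le L$ are cheap, so infinitely many are expensive. By definition:

(∗) If $f$ has a program $e\le N$ and a scan up to $L\ge2N$ finds nothing, then $f$ is zero or has a cheap level $n\ge L$.

**Lemma 6.1** *Let $0\in\mathcal F$.*

*(a) If $\mathcal F$ contains a pair $\pm f_n$ of level $n$ for infinitely many $n$, then $\epsilon_{\rm samp}\ge\limsup_n\|f_n\|_p$.*

*(b) If it contains such a pair for every $n\ge2$, with programs computable from $n$, then $\epsilon_{\rm size}\ge\liminf_n\|f_n\|_p$.*

*Proof.* (a) On the oracle that always returns $0$, an algorithm halts after querying only points of some $D_l$. For $n\ge l$, both $f_n$ and $-f_n$ have oracles that return $0$ on $D_l$. They receive the same output, whose error is at least $\|f_n\|_p$ for one of them.

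(b) Suppose that an algorithm has error at most $\epsilon$, and that $\|f_n\|_p>\epsilon$ for all $n\ge n_0$. Let $H$ be a recursively enumerable set that is not recursive, and let $n(i)\ge2$ be the stage at which $i\in H$ is enumerated.

Define programs $a_i^\pm$ as follows. On a query at $x$, find the least $l$ with $x\in D_l$. If $i$ is enumerated by stage $l$, answer as the program for $\pm f_{n(i)}$ does. Otherwise answer $0$. Since $f_n$ vanishes on $D_n$, these are programs for $\pm f_{n(i)}$ whenever $i\in H$.

Let $N_i$ be the maximum of $a_i^+$, $a_i^-$ and a fixed program for $0$. Run the algorithm on the zero oracle with the bound $N_i$. It halts after querying only points of some $D_{l_i}$, where $l_i$ is computable from $i$. If $i\in H$ and $n(i)\ge\max(l_i,n_0)$, the argument of (a) gives an error above $\epsilon$. So every $i\in H$ is enumerated before stage $\max(l_i,n_0)$. This makes $H$ recursive, a contradiction. ∎

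### 6.2 Families of networks

*Proof of Theorem 4.1(v).* Let $\mathcal F=\{0\}\cup\{\pm nw_n:n\text{ expensive}\}$. Given $N$, scan up to $2N$. Return $\pm nw_n$ if a level and sign are found, and $0$ otherwise. By (∗) the error is zero. Lemma 6.1(a) gives $\epsilon_{\rm samp}=\infty$. By part (ii), the family is not effectively separable. ∎

*Proof of Theorem 4.1(iii).* For $2\le n<t$ and rational $q\in[1,3]$, put
$$h_{n,t,q}=\max\{w_n,\ qw_n-2w_t\}.$$
Let $\mathcal F$ consist of $0$, all $\pm h_{n,t,q}$, and the functions $\pm qw_n$ with $n$ expensive and $q\in\mathbb Q\cap[1,\gamma]$.

On $D_t$ we have $h_{n,t,q}=qw_n$. Hence $0$ and the $\pm h_{n,t,q}$ witness effective separability. Wherever $w_t=1$ we have $h_{n,t,q}=w_n$, so
$$\|h_{n,t,q}\|_p\le1+2\cdot2^{(1-n)/p}.\tag{4}$$
Every member of level $n$ and positive sign lies between $w_n$ and $3w_n$, and so is within $1$ of $2w_n$.

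Fix $L$. Consider the algorithm that scans up to $L$, returns $\pm2w_n$ if it finds a level and sign, and returns $0$ otherwise. By (4), its error is at most $\max\{\gamma,1+2\cdot2^{(1-L)/p}\}$. Given $N$, we can scan up to $\max(L,2N)$ instead. By (∗), every expensive level is then found, and the error is at most $1+2\cdot2^{(1-L)/p}$. Letting $L\to\infty$ gives $\epsilon_{\rm samp}\le\gamma$ and $\epsilon_{\rm size}\le1$.

Lemma 6.1(a), applied to $qw_n$ for each rational $q\in[1,\gamma]$, gives $\epsilon_{\rm samp}\ge\gamma$. Lemma 6.1(b), applied to $w_n=h_{n,n+1,1}$, gives $\epsilon_{\rm size}\ge1$. Finally, $\epsilon_{\rm prog}=\epsilon_{\rm size}$ by part (i). ∎

### 6.3 The uniform norm

Here the algorithm gives each program its own default answer. An algorithm that knows only a bound on the program cannot tell which default is appropriate.

*Proof of Theorem 4.1(iv).* For $n\ge2$, put
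$$m_n=w_n\mathbf 1_{[0,2^{-n}]},\qquad x_n=2^{-n}/3,\qquad\rho(x)=\min\{1,\max\{0,4x-1\}\}.$$
Then $m_n$ is a network of level $n$ supported in $[0,1/4]$. The point $x_n$ is not dyadic, and $m_n(x_n)=1$.

Carry out the middle-thirds construction on $[1/2,1]$. Let $r_e$ be $+1$ on the left thirds and $-1$ on the right thirds produced at step $e+1$. Let it be $0$ on $[0,1/4]$ and linear on the remaining intervals. These networks are computable from $e$ and satisfy $|r_e|\le1$. Moreover, $(r_0,\dots,r_n)$ takes each value in $\{\pm1\}^{n+1}$ on some interval.

No index is a program for both $m_n$ and $-m_n$. Hence there is a nondegenerate interval $I_n\subset[1/2,1]$ such that, for $s=\pm1$,
$$r_e=s\text{ on }I_n\quad\text{whenever }e\le n\text{ is a program for }sm_n.\tag{5}$$
Choose a non-dyadic $z_n\in I_n$, and let $\mathcal F=\{0\}\cup\{\pm f_n:n\ge2\}$, where
$$f_n=\begin{cases}m_n+\beta\mathbf 1_{\{z_n\}},&n\text{ cheap},\\ m_n+\beta\mathbf 1_{\{z_n\}}+(\gamma-1)\mathbf 1_{\{x_n\}},&n\text{ expensive}.\end{cases}$$
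The samples of $f_n$ are those of $m_n$. So programs for $\pm f_n$ are computable from $n$, and $\mathcal F$ is effectively separable. The norm of $f_n$ is $\beta$ for cheap $n$ and $\gamma$ for expensive $n$. Since $|\beta-1|\le1$ and $|\gamma-2|\le1$,
$$\|f_n-(2m_n+\rho)\|_\infty\le1.\tag{6}$$

*Samples alone.* The output $0$ has error $\gamma$. By Lemma 6.1(a), $\epsilon_{\rm samp}=\gamma$.

*Samples and a bound.* Scan up to $2N$. Return $\pm(2m_n+\rho)$ if a level and sign are found, and $0$ otherwise. By (6) and (∗), the error is at most $\beta$. By Lemma 6.1(b), $\epsilon_{\rm size}=\beta$.

*Programs.* Given $e$, scan up to $2e$. Return $\pm(2m_n+\rho)$ if a level and sign are found, and $r_e$ otherwise. In the first case (6) applies. In the second case the input is either $0$, with error $1$, or $sf_n$ for a sign $s$ and a cheap $n\ge2e$. By (5), the error at $z_n$ is then $\beta-1\le1$. Elsewhere it is at most $1$, because $m_n$ and $r_e$ are never both nonzero. Thus $\epsilon_{\rm prog}\le1$.

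Conversely, let $\Gamma$ have error at most $\epsilon$ on programs. Take a run that follows a program for $0$ and whose test computes $y_0$. It stops with $0\in[\sigma]$. Its rule chooses $n\ge2$ such that $D_n$ contains all points queried in $\sigma$, and a sign $s$ with $sy_0(x_n)\le0$. It then assigns a program for $sm_n$ to decoy $0$. Since $sf_n\in[\sigma]$, Lemma 5.1(b) gives
$$\epsilon\ge|sf_n(x_n)-y_0(x_n)|\ge1.$$
So $\epsilon_{\rm prog}=1$. ∎

### 6.4 Spaces containing $\ell^1$

*Proof of Theorem 4.2(iv).* By Pełczyński's theorem [16], a separable Banach space $Y$ containing $\ell^1$ admits a bounded linear surjection $Q:Y\to C[0,1]$. By the open mapping theorem, there is $R>0$ such that every $u$ with $\|u\|_\infty\le2$ has a preimage $\tilde u$ with $\|\tilde u\|\le R$. We use the equivalent norm
$$\|y\|'=\max\{\|Qy\|_\infty,\ \|y\|/(2R)\}.$$

Put $v_n=2m_n+\rho$. The outputs are the formal rational linear combinations of the $\tilde r_e$, the $\tilde v_n$ and a dense sequence in $Y$. Choose $A$ to encode rational approximations to the new norms of all outputs. From now on everything is relative to $A$, so (A1) and (A2) hold.

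Choose intervals $I_n$ satisfying (5) for the relativised programs. Choose continuous $\tau_n:[0,1]\to[0,1]$ supported in $I_n$ with maximum $1$, and put $u_n=m_n+2\tau_n$. The inputs are $0$ and the $\pm m_n$, with their dyadic samples, and
$$\Xi(0)=0,\qquad\Xi(\pm m_n)=\pm\tilde u_n.$$

Given a program $e$, scan up to $2e$. Return $\pm\tilde v_n$ if a level and sign are found, and $\tilde r_e$ otherwise. We have $\|u_n-v_n\|_\infty\le1$ and $\|r_e\|_\infty\le1$. By (5), we also have $\|su_n-r_e\|_\infty\le1$ whenever $e\le n$ is a program for $sm_n$. The output and the target both have original norm at most $R$. The error in $\|\cdot\|'$ is therefore at most $1$, and $\epsilon_{\rm prog}\le1$.

On the other hand, $\|\Xi(m_n)-\Xi(-m_n)\|'\ge4$. The proof of Lemma 6.1(b), with $H$ the halting problem relative to $A$, gives $\epsilon_{\rm size}\ge2$. Part (i) holds relative to $A$ by the same proof, so $\epsilon_{\rm prog}=1$ and $\epsilon_{\rm size}=2$. ∎
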